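# MATHEMATICS

Claude

*Autonomous unpublished manuscript*

## ON THE BEST RATE OF DETERMINISTIC DESCENT WITH EXACT LINE AND SUBSPACE SEARCHES IN CONVEX PROGRAMMING

**Abstract.** We consider continuously differentiable convex programs in $n$ variables with a given feasible point. Each step of a deterministic method minimizes the objective exactly over the feasible part of an affine subspace of dimension at most $d$, and reads local information at the minimizer. Let $\kappa$ bound the ratio of the outer to the inner radius of the feasible set. For $1\le d\le n-2$ and relative accuracy $\varepsilon<1/4$, the least worst-case number of steps is, up to absolute factors,
$$(n-d)\ln\Big(1+\frac{\kappa^2}{(n-d)\varepsilon^2}\Big).$$
It is attained by a monotone feasible method that uses only the gradients of the objective and of the active constraints. Arithmetic between steps is not counted.

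---

Ivanov <sup>(1)</sup> proposed to solve a convex program by exact minimization along directions built from the gradients of the objective and of the active constraints. His theorem asserts, without a rate, that any prescribed accuracy is reached when a parameter $\sigma$ is small enough. Methods of this kind can jam <sup>(2,3)</sup>. Safeguarded versions converge linearly under stronger convexity assumptions <sup>(4)</sup>, and Renegar's feasible subgradient methods <sup>(5)</sup> take of order $\varepsilon^{-2}$ steps. For unconstrained smooth strongly convex problems, Bubeck and Lee <sup>(6)</sup> obtained a geometric rate by searching along lines through the center of a localization set.

The best possible count is known for methods that evaluate a function and a subgradient at chosen points. For 1-Lipschitz convex functions on the unit ball it has order $n\ln(1+1/(n\varepsilon^2))$ <sup>(7–9)</sup>. These lower bounds do not cover an exact search, whose outcome is not determined by local data at a point named in advance. The tight bounds known to us that allow subspace searches, such as <sup>(10)</sup>, require the dimension to exceed the number of steps.

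Here we replace Ivanov's convergence statement by an explicit rate. We then show that no deterministic method needs fewer steps by more than an absolute factor. The main new result is the lower bound, which holds for any number of steps. It shows, for instance, that exact minimization over freely chosen subspaces of dimension $n/2$ saves only a constant factor over line search.

Let $Q,H_1,\dots,H_m$ be convex and continuously differentiable on $\mathbb R^n$, and let $D=\{P: H_j(P)\le0,\ j=1,\dots,m\}$. We assume that $\operatorname{grad}H_j\ne0$ at the points of $D$ where $H_j=0$. A point $P_1\in D$ and a number $R$ with $D\subset B(P_1,R)$ are given, where $B$ denotes a closed Euclidean ball. The problem is *of class* $\kappa$ if $D$ contains a ball of radius $R/\kappa$. Put
$$Q^*=\min_DQ,\qquad V=\max_DQ-Q^*,\qquad \nu=n-d .$$

A *plane* means an affine subspace. A *search* over a plane $\Pi$ returns the minimizer of $Q$ on $\Pi\cap D$, or reports that this set is empty. If there are several minimizers, it returns the one nearest to $P_1$. At $P_1$ and at every returned point, the method learns the germs of $Q$ and of all $H_j$, in particular their values and derivatives.

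A *$d$-method* chooses each plane, of dimension at most $d$, by an arbitrary deterministic rule from the information received. Its error $\Delta_k$ after $k$ searches is the least value of $Q-Q^*$ at $P_1$ and the returned points. Any other proposed answer can be tested by one more search, over a single point.

The direction rule of <sup>(1)</sup> has to be changed, as the following example shows. Take $D=[0,1]^3$ and $Q=x_1+x_2+x_3$. At a point $(0,a,x_3)$ with one active constraint, the general rule given by formulas (1′), (2′), (3), (4) of that paper yields the direction $(\sigma,-\frac12,-\frac12)$. For $a<x_3$ and $0<\sigma\le\frac14$, the next point is $(2\sigma a,0,x_3-a)$, and the process repeats symmetrically. From $(0,\frac18,\frac12)$ the third coordinate therefore never falls below $\frac12-\frac1{8(1-2\sigma)}\ge\frac14$, although $Q^*=0$.

We use instead the following method $Z$. Place the origin at $P_1$, fix a linear subspace $M$ of dimension $d-1$, and put $W=M^\perp$. For line search, $M=\{0\}$. The steps are grouped in stages of lengths $L=1,2,4,\dots$. Each stage starts from the current point, with the localization set $G$ reset to $W$. A step has three parts.

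**A. Finding the point at which to aim.** Let $\gamma_\tau$ be the centered Gaussian measure on $W$ with covariance $\tau^2I$, where $\tau^2=2R^2/L$. Let $U_k$ be the centroid of $G$ with respect to $\gamma_\tau$. This point need not be feasible.

**B. Finding the least value of $Q$ on a plane through that point.** Let $P_{k+1}$ be the result of the search over
$$\Pi_k=P_k+M+\mathbb R\,(U_k-P_k).$$
Then $P_{k+1}\in D$ and $Q(P_{k+1})\le Q(P_k)$. The idea of aiming a search at a center is taken from <sup>(6)</sup>.

**C. Finding a cut.** Consider, at $P_{k+1}$, the gradients of $Q$ and of the active constraints. Choose a convex combination $\zeta$ of them that is orthogonal to the directions of $\Pi_k$. Such a combination exists. Otherwise, by separation, some direction in $\Pi_k$ would have a negative scalar product with all these gradients, and a short move along it would lower $Q$ within $D$.

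If $P$ is interior to $D$ and $Q(P)<Q(P_{k+1})$, then each of these gradients has a negative scalar product with $P-P_{k+1}$. For $Q$ this follows from convexity. For an active $H_j$ it holds because the gradient is a nonzero outer normal to $D$. Since $U_k\in\Pi_k$, we get
$$(\zeta,P-U_k)<0\quad\text{for all such }P. \tag{1}$$

If $\zeta=0$, there is no such $P$, so $P_{k+1}$ is optimal and we keep it from then on. Otherwise $\zeta\in W\setminus\{0\}$, and we replace $G$ by $\{y\in G:(\zeta,y-U_k)\le0\}$.

The method needs no knowledge of $\kappa$, $V$ or the desired accuracy.

**Theorem.** *Let $1\le d\le n-1$, $\nu=n-d$, $\kappa\ge1$ and $k\ge1$.*

*1) On every problem of class $\kappa$, the method $Z$ gives*
$$Q(P_{k+1})-Q^*\le \frac{6\kappa V}{\sqrt k}\,e^{-k/(54\nu)} . \tag{2}$$

*2) For every $d$-method there is a problem with $D=B(0,1)$, $P_1=0$, $R=1$ and $V>0$ on which*
$$\Delta_k\ge \frac{V}{16\sqrt k}\,e^{-47k/\nu}. \tag{3}$$

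*3) If $d\le n-2$ and $\kappa\ge48$, then for every $d$-method there is a problem of class $\kappa$, with $Q=-x_n$ and a single constraint, on which*
$$\Delta_k\ge V\min\Big\{\frac14,\ \frac{\kappa}{1000\sqrt k}\,e^{-94k/\nu}\Big\}. \tag{4}$$

*4) Let $d\le n-2$ and $0<\varepsilon<\frac14$. Let $N$ be the least $k$ for which some $d$-method guarantees $\Delta_k\le\varepsilon V$ on all problems of class $\kappa$. Then, with absolute constants $c_1,c_2>0$,*
$$c_1\,\nu\ln\Big(1+\frac{\kappa^2}{\nu\varepsilon^2}\Big)\le N\le c_2\,\nu\ln\Big(1+\frac{\kappa^2}{\nu\varepsilon^2}\Big). \tag{5}$$

*The problems in 2) and 3) may depend on $k$.*

*Proof of 1).* This is a center-of-gravity argument, and it uses two known inequalities.

- For a log-concave probability density, every half-space containing the centroid has measure at least $1/e$. This is Grünbaum's inequality in the form given in <sup>(11)</sup>.
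- For a centered Gaussian measure, the measure of a finite intersection of origin-symmetric slabs is at least the product of their measures. This is Šidák's inequality <sup>(12)</sup>.

Suppose that a stage of length $L$ ends with error greater than $\theta V$, where $0<\theta<1$. Contract an open ball of radius $R/\kappa$ in $D$ toward an optimal point, with ratio $\theta$. We obtain an open ball in $D$, of radius $\rho=\theta R/\kappa$, on which $Q\le Q^*+\theta V$.

By (1), the projection of this ball on $W$ survives all $L$ cuts of the stage. Its center $w$ satisfies $|w|\le R$. Hence the final set $G$ contains $w+S$, where $S$ is an intersection of $L$ symmetric slabs of half-width $\rho$.

Since $S$ is symmetric,
$$\gamma_\tau(w+S)=e^{-|w|^2/(2\tau^2)}\int_S\cosh\frac{(w,x)}{\tau^2}\,d\gamma_\tau(x)\ge e^{-L/4}\gamma_\tau(S).$$
Put $\tau'=\min(\tau,\rho/2)$. Comparison of densities gives $\gamma_\tau\ge(\tau'/\tau)^{\nu+1}\gamma_{\tau'}$, and each slab has $\gamma_{\tau'}$-measure at least $0.95$. The two quoted inequalities now give
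$$(1-1/e)^L\ge\gamma_\tau(G)\ge e^{-L/4}(\tau'/\tau)^{\nu+1}\,0.95^L .$$
Thus $(\tau/\tau')^{\nu+1}\ge e^{0.15L}$. This forces $\tau'=\rho/2$, and so
$$\theta\le2\sqrt2\,\kappa L^{-1/2}e^{-0.15L/(\nu+1)}.$$
After $k$ steps a stage with $L>k/4$ has been completed. Since $\nu+1\le2\nu$ and $Q(P_k)$ does not increase, (2) follows. ∎

The lower bounds rest on a game of $T$ rounds in $\mathbb R^p$, with an integer parameter $c$, $1\le c\le p$. In round $r$ the first player names a plane $F_r$ of dimension at most $p-c$. The second player then displays a convex 1-Lipschitz function $f_r$. Having seen it, the first player picks any point $y_r\in F_r$.

**Lemma.** *Put*
$$\delta=\frac{1}{5\sqrt T}\,e^{-47(T-1)/c},\qquad \eta=\frac{\delta}{4T}.$$
*The second player has a strategy that ensures the following.*

*(a) $0\le f_1\le\dots\le f_T$, all these functions tend to $+\infty$ at infinity, and $f_T(z)=0$ for some $z$ with $|z|\le1$.*

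*(b) $f_s(y_s)\ge\delta$ for every $s$.*

*(c) $f_T=f_s$ on $B(y_s,\eta)$ for every $s$.*

Maxima of affine functions on decreasing scales go back to <sup>(7)</sup>. The difficulty here is that each new gradient is to be orthogonal to a plane chosen by the opponent. After about $c$ rounds it can no longer be kept orthogonal to the past as well. We keep it nearly orthogonal, with a tolerance that grows with age. For this we borrow two devices from discrepancy theory <sup>(13,14)</sup>: freezing a linear form when it reaches a threshold, and moving orthogonally to the leading eigenvectors and the gradient of a potential.

*Proof of the lemma.* Put
$$\mu=\min(T,\lceil c/6\rceil),\qquad J=\lceil T/\mu\rceil,\qquad q=\frac1{50},\qquad \rho_j=\frac{q^j}{5\sqrt\mu}.$$
Divide the rounds into blocks $j=0,\dots,J-1$ of $\mu$ rounds each; the last may be shorter. Either $J=1$, or $J-1\le (T-1)/\mu\le6(T-1)/c$. Since $12\ln50<47$, we have
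$$q^j\rho_j\ge\delta\qquad(0\le j<J). \tag{6}$$

Block $j$ has a center $z_j$, with $z_0=0$, and a function
$$\varphi_j(y)=q^j\big(|y-z_j|/\sqrt\mu-5\rho_j\big).$$
Let $r$ be the $l$-th round of block $j$. The second player chooses a unit vector $u_r$ as described below, and puts
$$\ell_r(y)=q^j\big[(u_r,y-z_j)+(2-l/\mu)\rho_j\big],$$
$$f_r=\max\{0,\varphi_0,\dots,\varphi_j,\ell_1,\dots,\ell_r\}.$$
At the end of the block he puts $z_{j+1}=z_j-4\rho_jw_j$, where $w_j$ is the sum of the vectors $u_r$ of the block. The functions $f_r$ are convex, 1-Lipschitz, nonnegative and nondecreasing in $r$, and they tend to $+\infty$ at infinity.

*Choice of $u_r$.* At the start of block $j$, form a family of vectors $b$. For each round $s$ of each block $i<j$, it contains
$$2^{i-j}u_s\qquad\text{and}\qquad 2^{i-j}\frac{y_s-z_j}{|y_s-z_j|},$$
the second being omitted if $y_s=z_j$. The quadratic form $A(x)=\sum_b(b,x)^2$ has trace at most $2\mu(\frac14+\frac1{16}+\cdots)<\mu$. So at most $\mu-1$ of its eigenvalues exceed 1. Hence $A(x)\le|x|^2$ on a subspace $E$ of codimension at most $\mu-1$.

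Before the $l$-th round of the block, let $w$ be the sum of the $l-1$ vectors already chosen in it. Assume inductively that $A(w)\le l-1$. The vectors orthogonal to the directions of $F_r$ form a space of dimension at least $c$. Let $E'$ consist of those among them that lie in $E$ and are orthogonal to

- $u_s$ and $y_s-z_j$, for each earlier round $s$ of the same block;
- the vector $\sum_b(b,w)b$, which is zero when $l=1$;
- every $b$ with $|(b,w)|>1$, of which there are at most $A(w)\le l-1$.

Together with membership in $E$, these are at most $5(\mu-1)$ linear conditions. Therefore $\dim E'\ge c-5(\mu-1)\ge\mu$.

The polyhedron $\{x\in E':|(b,x)|\le1\text{ for all }b\}$ contains a point with $|x|^2\ge\mu$. This is clear if it is unbounded. If it is bounded, at least $\mu$ of the numbers $|(b,x)|$ equal 1 at a vertex, and there $|x|^2\ge A(x)\ge\mu$.

Take $u_r=\pm x/|x|$. The function $(u_r,y-z_j)$ is constant on $F_r$, and we choose the sign that makes it nonnegative there. We have $|(b,u_r)|\le1/\sqrt\mu$ for all $b$. Also $A(w+u_r)=A(w)+A(u_r)\le l$, which continues the induction.

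Each number $(b,w)$ changes by at most 1 in a round, and stops changing once its modulus exceeds 1. So $|(b,w_j)|\le2$. Consequently, for a round $s$ of block $i$ and a round $r$ of block $j>i$,
$$|(u_s,w_j)|\le2\cdot2^{j-i},\qquad |(u_r,y_s-z_j)|\le 2^{j-i}\,\frac{|y_s-z_j|}{\sqrt\mu}. \tag{7}$$

*Verification of (a).* The vectors $u_r$ of one block are orthonormal. Hence
$$|z_j-z_i|\le\frac{4\sqrt\mu\,\rho_i}{1-q}\le5\sqrt\mu\,\rho_i\qquad(i\le j\le J). \tag{8}$$
For $z=z_J$ this gives $|z|\le1$ and $\varphi_i(z)\le0$. For a round $s$ of block $i$, the first inequality in (7) gives
$$(u_s,z-z_i)\le-4\rho_i+8\rho_i\sum_{j>i}(2q)^{j-i}<-2\rho_i .$$
So $\ell_s(z)<0$, and $f_T(z)=0$.

*Verification of (b).* For a round $s$ of block $i$, the choice of sign and (6) give $f_s(y_s)\ge\ell_s(y_s)\ge q^i\rho_i\ge\delta$.

*Verification of (c).* Let $s$ belong to block $i$. If $r$ is a later round of the same block, then $(u_r,y_s-z_i)=0$, and
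$$\ell_r(y_s)\le\ell_s(y_s)-q^i\rho_i/\mu\le f_s(y_s)-\delta/T.$$

For the later blocks, write $f_s(y_s)=q^ia$, so that $a\ge\rho_i$. From $\varphi_i(y_s)\le q^ia$ we get $|y_s-z_i|/\sqrt\mu\le6a$. By (8), it follows that $|y_s-z_j|/\sqrt\mu\le11a$ for $j>i$. If $r$ is a round of block $j>i$, this and the second inequality in (7) give
$$\varphi_j(y_s)\le11q\cdot q^ia,\qquad \ell_r(y_s)\le(22q+2q^2)\,q^ia .$$
Both bounds are less than $\frac12f_s(y_s)\le f_s(y_s)-\delta/2$.

Thus every function added after round $s$ is at most $f_s(y_s)-2\eta$ at $y_s$. All the functions are 1-Lipschitz, so none of the added ones exceeds $f_s$ on $B(y_s,\eta)$. ∎

*Proof of 2).* Play the game with $p=n$, $c=\nu$, $T=k+1$, and put $h=\eta/2$. We smooth locally, as in <sup>(15)</sup>. For a convex 1-Lipschitz function $f$, consider the Moreau envelope
$$f^h(y)=\min_x\Big\{f(x)+\frac{|x-y|^2}{2h}\Big\}.$$
It is convex and 1-Lipschitz, and its gradient is $(1/h)$-Lipschitz. It satisfies $f-h/2\le f^h\le f$, and the minimum is attained within distance $h$ of $y$. By (a) and (c), the function $Q=f_T^h$ satisfies $Q\ge f_s^h$ everywhere, with equality on $B(y_s,h)$.

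Let $F_1=\{0\}$, and let $F_2,\dots,F_T$ be the planes requested by the method. In round $s$, answer as if the objective were $f_s^h$, and let $y_s$ be the returned point. If $F_s$ misses $D$, take any $y_s\in F_s$.

These answers are correct for $Q$. Indeed, the minimizers of $Q$ on $F_s\cap D$ include $y_s$ and are among the minimizers of $f_s^h$. So $y_s$ is still the one nearest to $P_1$, and the germs at $y_s$ agree. The method, being deterministic, makes exactly these searches when it is run on $Q$.

At $P_1$ and at every returned point, $Q\ge\delta-h/2\ge15\delta/16$. On the other hand, $Q^*=Q(z)=0$ and $0<V\le2$. Since $T\le2k$ and $15/(160\sqrt2)>1/16$, we obtain (3). ∎

*Proof of 3).* Play the game with $p=n-1$, $c=\nu-1$, $T=k+1$. Write points as $P=(x,t)$ with $x\in\mathbb R^{n-1}$, and put
$$Q=-t,\qquad \beta=\frac{24}\kappa\le\frac12,\qquad h=\frac{\beta\eta}{36},\qquad P_1=(0,\beta/2),\qquad R=3 .$$
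We pass from functions to bodies by a projective map of the kind used in <sup>(5)</sup>:
$$K_s=\{(x,t):\ t\ge\beta/2,\ \ |x|\le2t,\ \ t f_s(x/t)\le\beta(1-t)\},$$
$$H^{(s)}(P)=\operatorname{dist}^2(P,K_s)-h^2 .$$
The sets $K_s$ are convex and compact, they decrease with $s$, and $t\le1$ on them.

By (a), $tf_s(x/t)\le|x-tz|$. Hence each $K_s$ contains $P_1$ and $(z,1)$. It also contains the ball of radius $\beta/8$ about $(z/2,1/2)$, because $|x-tz|\le\beta/4$ and $\frac7{16}\le t\le\frac9{16}$ on that ball.

The single constraint of our problem is $H^{(T)}\le0$. This function is convex and continuously differentiable, and its gradient has length $2h$ where it vanishes. We have $D\subset B(P_1,\sqrt5+h)\subset B(P_1,3)$, so the problem is of class $24/\beta=\kappa$. Moreover, $Q^*\le-1$ and $V\le1-\beta/2+2h\le1$.

In round 1 take $\Pi=\{P_1\}$, and in later rounds let $\Pi$ be the plane requested by the method. Name the plane
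$$F_s=\{y:(y,1)\text{ lies in the linear span of }\Pi\},$$
or any single point if this set is empty. Its dimension is at most $d=p-c$. Answer as if the constraint were $H^{(s)}\le0$. An answer "empty" remains correct for $H^{(T)}$, and in that case we take any $y_s\in F_s$. If the answer is $P=(x,t)$, then $t\ge\beta/2-h\ge\beta/4$, and we take $y_s=x/t\in F_s$.

To check this answer, let $(x',t')\in K_s$ be within distance $3h$ of $P$, and put $y'=x'/t'$. Since $|y'|\le2$,
$$|y_s-y'|=\frac{|(x-x')-(t-t')y'|}{t}\le\frac{36h}\beta=\eta . \tag{9}$$
By (c), $(x',t')\in K_T$. The projection on $K_s$ of any point of $B(P,h)$ lies within $3h$ of $P$, so it belongs to $K_T$. Therefore $H^{(T)}=H^{(s)}$ on $B(P,h)$. Thus $P\in D\subset\{H^{(s)}\le0\}$, and both the returned point and the germs are correct for the final problem.

Now let $(x',t')$ be the projection of $P$ itself on $K_s$. By (9) and (b), $f_s(y')\ge\delta-\eta\ge3\delta/4$. The definition of $K_s$ gives
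$$1-t'\ge\frac{3\delta/4}{\beta+3\delta/4}\ge\frac38\min(1,\delta/\beta).$$
Since $|t-t'|\le h\le\frac18\min(1,\delta/\beta)$, we conclude that
$$Q(P)-Q^*\ge1-t\ge\min\Big(\frac14,\ \frac{\kappa\delta}{96}\Big).$$
Finally, $T\le2k$, $\nu-1\ge\nu/2$ and $480\sqrt2<1000$, which gives (4). ∎

*Proof of 4).* Put $X=\kappa^2/\varepsilon^2>16$. We use the inequalities $e^x-1\le xe^x\le e^{2x}-1$ for $x\ge0$, and the concavity of $\ln(1+x)$.

By (2), it suffices that $ke^{k/(27\nu)}\ge36X$. This holds when $k\ge36\nu\ln(1+X/\nu)$. Since $\nu\ln(1+X/\nu)\ge1$, we may take $c_2=37$.

For $\kappa<48$, the problem in 2) is of class $\kappa$ and satisfies (4). So (4) is available for every $\kappa\ge1$. Also $N\ge1$, since a nonconstant linear objective on a ball has error $V/2$ at the center. As $\varepsilon<\frac14$, we get $Ne^{188N/\nu}\ge10^{-6}X$. Hence
$$N\ge\frac\nu{376}\ln\Big(1+\frac{188X}{10^6\,\nu}\Big)\ge5\cdot10^{-7}\,\nu\ln\Big(1+\frac X\nu\Big).$$
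The theorem is proved. ∎

We close with two other classes of objectives. First, convexity of $Q$ can be weakened in 1). Suppose that $Q$ is continuously differentiable and pseudoconvex on $D$, that is, $Q(P)<Q(P')$ implies $(\operatorname{grad}Q(P'),P-P')<0$. This is all that (1) requires of $Q$. On the contracted ball we have $Q\le Q^*+\theta V'$, where $V'=2R\max_D|\operatorname{grad}Q|$. Hence (2) holds with $V'$ in place of $V$.

Second, let there be no constraints. Let $Q$ be convex, tend to $+\infty$ at infinity, have a $\Lambda$-Lipschitz gradient, and have a minimizer within distance $R$ of $P_1$, with $\Lambda$ and $R$ given. The proof of 2) applies with $D=\mathbb R^n$, and $hf_T^h$ has a 1-Lipschitz gradient. After rescaling, every $d$-method with $1\le d\le n-1$ has, for each $k\ge0$ and some such $Q$,
$$\Delta_k\ge\tfrac{15}{16}\,\delta h\,\Lambda R^2\ge\frac{\Lambda R^2}{214\,(k+1)^2}\,e^{-94k/\nu}.$$
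Absolute accuracy $\varepsilon$ therefore requires
$$k+1\ge\frac{\Phi}{94},\qquad \Phi=\nu\ln\Big(1+\frac R\nu\sqrt{\Lambda/\varepsilon}\Big).$$

This order is also attained. Minimizing $Q$ over the translates of a fixed $d$-dimensional subspace gives a convex function of $\nu$ variables, with a $\Lambda$-Lipschitz gradient and a minimizer within $R$ of the projected start. One search supplies its value and gradient at a point. By Theorem 2.3 of <sup>(9)</sup>, a deterministic method minimizes such a function to accuracy $\varepsilon$ with $O(1+\Phi)$ of these evaluations.

All the lower bounds above are proved for deterministic methods. Methods that choose their planes at random are not treated here, and no attempt has been made to optimize the constants.
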